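# Goodness-of-fit testing based on graph functionals for sparse heterogeneous Erdős–Rényi graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heterogeneous Erdős–Rényi graph has one parameter for each pair of vertices. We show that, in the sparse case, only $n^{o(1)}$ parameters are visible to graph functionals. Let the edge probabilities lie between $a/n$ and $b/n$ and be given by an arbitrary kernel of independent vertex types. Then the whole graph is within $o(1)$ in total variation of a stochastic block model with $n^{C/\log^*n}$ blocks, where $\log^*$ is the iterated logarithm. No smoothness, rank or identifiability condition is needed. The exponent is optimal up to a constant: some kernels can be consistently distinguished from all block models with $n^{c/\log^*n}$ blocks. A companion result covers arbitrary fixed matrices of edge probabilities. As a consequence, one parametric bootstrap turns every graph functional into an asymptotically valid test of the nonparametric heterogeneous null hypothesis, at a cost of $n^{o(1)}$ in the error exponent.

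## 1 Introduction

A common way to check a network model is to fit it, simulate from the fit, and compare a summary of the observed graph with its simulated values (Hunter et al., 2008). The summaries in use are typically graph functionals, meaning that they ignore the vertex labels. Brune, Flossdorf and Jentsch (2025) developed this approach for the homogeneous Erdős–Rényi null. They used the method of higher projections (Janson et al., 2000) and a parametric bootstrap, and left open how to treat a heterogeneous null.

The difficulty is that there seems to be nothing to fit. If the edge probabilities are only known to lie in $[a/n,b/n]$, maximum likelihood assigns $b/n$ to the observed edges and $a/n$ to all other pairs, which is useless for resampling. One can fit a stochastic block model instead, but then a rejection may only mean that too few blocks were used. How many blocks are needed before no graph functional can notice the remaining heterogeneity?

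Existing tests restrict the null model or the statistic. Ouadah et al. (2020) use the degree variance for a specified heterogeneous model, while Lei (2016) and Karwa et al. (2024) test block models. Kaur and Röllin (2021) extend higher projections to dense graphon models. Shao and Le (2024) study the bootstrap from an estimated probability matrix. Block approximations of general kernels appear in Frieze and Kannan (1999), Olhede and Wolfe (2014), Gao et al. (2015) and Klopp et al. (2017), where the error is measured on the kernel. To deduce closeness in total variation by a Hellinger bound, as in Janson (2010), one needs $L^2$ error $o(n^{-1/2})$. This takes more than $\sqrt n$ blocks even for Lipschitz kernels, and gives no bound for general ones. On the other hand, different kernels can generate very similar sparse graphs (Bollobás and Riordan, 2011; Mossel et al., 2015).

We prove that the answer is $n^{\Theta(1/\log^*n)}$. To our knowledge, no subpolynomial upper bound was known for general kernels. The result needs no decay of correlations, so it holds on both sides of every community detection threshold. It yields a bootstrap test for every graph functional, including those with no expansion in finitely many subgraph counts.

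Several ingredients have precedents. Reducing a mixing distribution to few atoms is standard for smooth mixtures (Ghosal and van der Vaart, 2001). Moving orthogonally to a short list of constraints comes from discrepancy theory (Beck and Fiala, 1981). Our comparison of fixed and random types is related to Han and Niles-Weed (2024). The layered lower bound is in the spirit of Gowers (1997), and the bootstrap argument adapts one of Acharya et al. (2017). The main new steps are a dimension bound for local likelihoods and a joint deformation of weights and kernel that almost preserves the likelihood of the whole graph.

Section 2 states the approximation results. Section 3 treats the bootstrap, Section 4 gives the tests, and Section 5 concludes. Proofs are in Appendix A.

## 2 Random Graphs and Graph Functionals

### 2.1 Settings

Fix $0<a<b$. Graphs are simple with vertex set $[n]$, and $n$ is sufficiently large in terms of $a$ and $b$. All $o(1)$ terms are uniform over the models considered. We write $\log^*n$ for the number of times the natural logarithm must be applied to $n$ to reach a value at most 1.

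**Definition 1 [Heterogeneous Erdős–Rényi graph].** Let $P$ be symmetric with $a/n\le p_{ij}\le b/n$ for $i\ne j$. Include each edge $ij$ independently with probability $p_{ij}$, and relabel the vertices uniformly at random. We denote the resulting law by $\mathbb G_P$ and the class of these laws by $\mathcal H_n$.

A *graph functional* is a real function of a graph that is invariant under relabelling. Its distribution is unaffected by the last step of Definition 1.

**Definition 2 [Kernel model and block model].** Let $(\Omega,\mu)$ be a probability space and $W:\Omega^2\to[0,n]$ a symmetric measurable kernel. Draw types $\xi_1,\dots,\xi_n$ independently from $\mu$. Given the types, include each edge $ij$ independently with probability $W(\xi_i,\xi_j)/n$. Let $\mathcal K_n$ be the class of the resulting graph laws for which $a\le W\le b$. A *block model with $B$ blocks* is a pair $\theta=(\mu,W)$ with $|\Omega|=B$, and $\mathbb G_\theta$ is its graph law.

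The types are unobserved, and both $\mu$ and $W$ may depend on $n$. Our null hypothesis is

$$H_0:\ \text{up to relabelling, the law of }G\text{ lies in }\mathcal H_n\cup\mathcal K_n .$$

### 2.2 Unified Representation

Put $\kappa_n=n^{4000/\log^*n}=n^{o(1)}$.

**Theorem 1.** *There are numbers $\delta_n\to0$ and sets $\Theta_n$ of at most $e^{\kappa_n}$ block models, depending only on $n,a,b$, with the following properties. Each $\theta\in\Theta_n$ has at most $\kappa_n$ blocks and kernel values in $[a/2,2b]$. Moreover:*

*(a) For every $\mathbb G\in\mathcal K_n$ there is $\theta\in\Theta_n$ with $d_{\rm TV}(\mathbb G,\mathbb G_\theta)\le\delta_n$.*

*(b) For every $\mathbb G_P\in\mathcal H_n$ there is $\theta\in\Theta_n$ with $\mathbb G_P(E)\le\delta_n+e^{\kappa_n}\mathbb G_\theta(E)$ for all events $E$.*

By (a), one block model reproduces the joint distribution of all graph functionals. The next theorem shows that the iterated logarithm is intrinsic, both for the number of blocks and for the size of $\Theta_n$.

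**Theorem 2.** *There is $c=c(a,b)>0$ with the following property. Let $\mathcal Q$ be either the class of all block model laws with at most $n^{c/\log^*n}$ blocks, or any family of at most $\exp(n^{c/\log^*n})$ graph laws. Then there are $\mathbb G\in\mathcal K_n$ and a relabelling-invariant event $E$ such that*

$$\mathbb G(E)\ge1-n^{-1/2},\qquad \sup_{Q\in\mathcal Q}Q(E)\le2n^{-1/2}.$$

### 2.3 Higher Projections

In the homogeneous theory, a functional is projected onto a dominating family of subgraph counts. Here we project local likelihoods onto a small space of functions of the type. Set

$$t=\lfloor\tfrac12\log^*n\rfloor,\qquad v=3t^{-3}\log n,\qquad L=n^{1/t}.$$

Let $\mu$ be a probability measure on a finite set $\Omega$, and let $U:\Omega^2\to[0,1]$ be symmetric. Write $U^1=U$ and $U^0=1-U$. A *marked tree of depth $s\ge1$* is a rooted tree with no vertex deeper than $s$ and with a mark $y_e\in\{0,1\}$ on each edge. Its *tree function* is

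$$m_z(x)=\mathbb E\prod_{e=ij}U^{y_e}(\xi_i,\xi_j).$$

Here the root has type $x$, the vertices at depth exactly $s$ have prescribed types $z$, and the other types are independent with law $\mu$.

**Proposition 1.** *For every $(\Omega,\mu,U)$ there is a linear space $V$ of functions on $\Omega$, with $1\in V$ and $\dim V\le L^{101}$, such that*

$$\mathbb E_z\operatorname{dist}(m_z,V)\le n^{-20}$$

*for every marked tree of depth $t-1$ or $t$ with at most $v$ edges. The distance is in $L^1(\mu)$, and the coordinates of $z$ are independent with law $\mu$.*

The reason is that each layer of the tree smooths the likelihood, however rough the kernel is. To prove Theorem 1, we change the weights of the types and compensate in the kernel, so that its action on $V$ stays exactly the same. This is possible until few types remain.

## 3 Bootstrap Theory for Graph Functionals

### 3.1 Bootstrap Scheme

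The statistic may depend on the fitted model, as a centered subgraph count does. For each $\theta\in\Theta_n$, let $X_\theta$ be a graph functional chosen before seeing the data.

- **Step 1.** Let $\hat\theta$ maximize $\mathbb G_\theta(G)$ over $\Theta_n$, with ties broken in a fixed order.
- **Step 2.** Let $G^*$ have law $\mathbb G_{\hat\theta}$, conditionally on $G$.
- **Step 3.** Compute the bootstrap $p$-value $\pi(G)=\mathbb P^*\{X_{\hat\theta}(G^*)\ge X_{\hat\theta}(G)\}$.

The likelihood in Step 1 averages over the block memberships. They are never estimated.

### 3.2 Bootstrap Theory

**Theorem 3.** *For every choice of graph functionals $(X_\theta)$, every law in $H_0$ and every $u>0$,*

$$\mathbb P\{\pi(G)\le u\}\le\delta_n+e^{2\kappa_n}u .$$

## 4 Goodness-of-fit Testing for Heterogeneous Erdős–Rényi Models

Fix $\alpha\in(0,1)$. By Theorem 3, the rule

$$\phi_\alpha(G)=\mathbf 1\{\pi(G)\le\alpha e^{-2\kappa_n}\}$$

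has level at most $\alpha+\delta_n$, uniformly over $H_0$ and over all graph functionals.

### 4.1 An example: Lipschitz functionals

Call $X$ *Lipschitz* if adding or deleting an edge changes it by at most 1. Examples are the maximum cut, the minimum bisection, the independence number and the number of components.

**Corollary 1.** *If $X$ is a Lipschitz graph functional, then under $H_0$, with probability $1-o(1)$,*

$$|X(G)-\mathbb E^*X(G^*)|\le\kappa_n^2\sqrt n=n^{1/2+o(1)}.$$

A larger discrepancy is therefore evidence against all of $H_0$. It cannot be blamed on having used too few blocks.

### 4.2 Power Analysis

Knowing which block model to test against saves only $n^{o(1)}$ in the error exponent.

**Theorem 4.** *Let $\mathbb A$ be any relabelling-invariant graph law. Suppose that for each $\theta\in\Theta_n$ separately, some test of $\mathbb G_\theta$ against $\mathbb A$ has both error probabilities at most $e^{-4\kappa_n}$. Then $\phi_\alpha$ with $X_\theta(G)=\mathbb A(G)/\mathbb G_\theta(G)$ has power $1-o(1)$ against $\mathbb A$.*

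Theorems 1(a) and 2 also determine when block models themselves can be tested.

**Corollary 2.** *Consider the null hypothesis of a block model with at most $B$ blocks.*

*(a) If $B\ge n^{4000/\log^*n}$, every level-$\alpha$ test has power at most $\alpha+\delta_n$ against every law in $\mathcal K_n$.*

*(b) If $B\le n^{c/\log^*n}$, some graph functional gives a consistent test against some law in $\mathcal K_n$.*

## 5 Conclusion

For graph functionals, arbitrary sparse kernel heterogeneity amounts to a block model with $n^{\Theta(1/\log^*n)}$ blocks in the worst case. This makes the nonparametric heterogeneous null accessible to a parametric bootstrap.

The results are structural. The constants are far too large for practical network sizes, the test is conservative, and we give no efficient algorithm for it. We assume bounded expected degrees and $a>0$. For fixed matrices we prove the domination in Theorem 1(b), which is weaker than closeness in total variation. Two natural questions are whether $a>0$ can be dropped, and whether block models with fixed block sizes approximate $\mathcal H_n$ in total variation.

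## Appendix A: Proofs

The letter $K$ denotes constants that depend only on $a,b$ and may change from line to line. We often use that $K^v$, $(2t)^{tv}$ and $(\log n)^K$ are all $L^{o(1)}$. For functions of the type, write $\langle f,g\rangle=\int fg\,d\mu$ and $(Uf)(x)=\langle U(x,\cdot),f\rangle$.

### Proof of Proposition 1

Regard $m(x)=(m_z(x))_z$ as an element of the finite-dimensional Hilbert space $H$ of square-integrable functions of $z$. Put $A=(2t)^t$. We claim that for a marked tree of depth $s\le t$ with $e$ edges, there are an orthonormal basis $(u_k)$ of $H$ and weights $\omega_k>0$ with $\sum_k\omega_k\le1$ such that

$$\sum_k\omega_k^{-(s-1)/2}\langle m(x),u_k\rangle_H^2\le A^{e}\qquad\text{for all }x.\tag{1}$$

For $s=1$ this follows from $0\le m_z\le1$. Let $s\ge2$.

First suppose the root has one child. Let its subtree have tree function $m'$, and let $y$ be the mark of the root edge. Then $m(x)=T\,U^y(x,\cdot)$, where $Tg=\int g\,m'\,d\mu$. By induction,

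$$T=\operatorname{diag}\big(\omega_k^{(s-2)/4}\big)\,S,\qquad \|S\|_{\rm HS}^2\le A^{e-1}.$$

The $j$th largest weight is at most $1/j$, and the singular values of $S$ satisfy $\varsigma_j(S)^2\le A^{e-1}/j$. The inequality $\varsigma_{2j-1}(XY)\le\varsigma_j(X)\varsigma_j(Y)$ gives

$$\varsigma_k(T)^2\le A^{e-1}(2/k)^{s/2}.$$

Take the left singular vectors of $T$ as the new basis. Take $s^{-1}k^{-s/(s-1)}$ as the new weights, whose sum is at most 1. Since $\|U^y(x,\cdot)\|_2\le1$, the left side of (1) is at most $s^{(s-1)/2}2^{s/2}A^{e-1}\le A^e$.

For a general root, $m(x)$ is the tensor product of the functions of its branches. The product basis with the product weights satisfies (1). This includes the empty product, and proves the claim.

At most $L^{100}$ indices have $\omega_k\ge L^{-100}$. For these indices, put the functions $x\mapsto\langle m(x),u_k\rangle_H$ into $V$. For $s\in\{t-1,t\}$, the remaining terms have squared norm at most

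$$A^vL^{-50(t-2)}\le n^{-40},$$

uniformly in $x$. Cauchy–Schwarz gives the required distance bound. There are at most $K^v\le L-1$ marked trees to consider. Doing this for all of them and adding the constant function gives $\dim V\le L^{101}$. $\square$

### Auxiliary results for Theorem 1

Put $\gamma=a/(4b)<1/4$ and $U=W/(2b)$. For $a\le W\le b$ we have $2\gamma\le U\le1/2$.

We generate the graph in two stages. First draw a homogeneous graph $\Gamma\sim\mathcal G(n,2b/n)$, independently of the types. Then mark each edge $ij$ of $\Gamma$ with 1 with probability $U(\xi_i,\xi_j)$, and with 0 otherwise. The edges marked 1 form $G$. Given $\Gamma$, the marks $y$ have probability

$$q_{\mu,U}(\Gamma,y)=\mathbb E\prod_{e=ij\in\Gamma}U^{y_e}(\xi_i,\xi_j).$$

Since $G$ is a function of $(\Gamma,y)$, it suffices to compare the laws of $(\Gamma,y)$.

Let $\Theta_n$ consist of all block models $(\mu,2bU)$ on $\lfloor L^{612}\rfloor$ types such that $\gamma\le U\le\frac12+\gamma$ and all entries of $\mu$ and $U$ are multiples of $n^{-4}$. Then $\log|\Theta_n|\le L^{1300}\le\kappa_n$, and the kernel values lie in $[a/2,2b]$. Write $q_\theta$ for the corresponding mark probabilities.

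Call a vertex *tree-like* if its ball of radius $t+1$ in $\Gamma$ induces a tree. Call $\Gamma$ *good* if every such ball has at most $v$ vertices and at most $\log n$ vertices are not tree-like.

**Lemma 1.** *$\Gamma$ is good with probability $1-o(1)$.*

*Proof.* Put $u=t^3$, $g_0=e^u$ and $g_{s+1}=\exp(u+2bg_s)$. Comparison with a branching process with $\mathrm{Bin}(n,2b/n)$ offspring shows that a ball $\mathcal B$ of radius $s$ satisfies $\mathbb Ee^{u|\mathcal B|}\le g_s$. For large $n$ we have $g_{s+1}^2\le\exp(g_s^2)$, so

$$\log^*(g_{t+1}^2)\le t+1+\log^*(e^{2u})<\log^*n.$$

Hence $g_{t+1}\le n$. Some ball has more than $v$ vertices with probability at most $n^2e^{-uv}=1/n$.

A vertex that is not tree-like starts a path on $k\le2t+3$ vertices whose last vertex has an extra edge to an earlier one. The expected number of such configurations is at most $\sum_{k\le 2t+3}k(2b)^k=o(\log n)$. Markov's inequality finishes the proof. $\square$

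**Lemma 2 [Deformation].** *Let $\mu$ be positive on $\Omega$, with $|\Omega|\le n^3$, and let $\gamma\le U\le1-\gamma$. Put $M=L^{101}$. Let $S$ be a set of $N\ge16M^3$ types, and put $\sigma=16M^3/N$.*

*There is a function $h$ supported on $S$, with $\max|h|=1$ and $\int h\,d\mu=0$, and there is a polynomial family of symmetric kernels $U_\varepsilon$, with*

$$U_0=U,\qquad\|U_0'\|_\infty\le2\sigma,\qquad\|U_0''\|_\infty\le2\sigma^2,$$

*such that for every good $\Gamma$ and every $y$, the function $\ell(\varepsilon)=\log q_{(1+\varepsilon h)\mu,U_\varepsilon}(\Gamma,y)$ satisfies*

$$|\ell'(0)|\le L\sigma,\qquad|\ell''(0)|\le2L^2\sigma^2.$$

*Proof.* **Construction.** Take $V$ from Proposition 1, of dimension $d\le M$. By Auerbach's lemma and the Hahn–Banach theorem, there are a basis $f_1,\dots,f_d$ of $V$ and functions $g_1,\dots,g_d$ such that

$$\|f_k\|_1=1,\qquad\|g_k\|_\infty\le1,\qquad\langle f_k,g_l\rangle=\delta_{kl}.$$

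Put $w=1+\sum_k|f_k|$. Since $\int w\,d\mu\le2M$, at least $N/2$ types in $S$ satisfy $w(x)\mu(x)\le4M/N$. Select $3d^2+1$ of them. There is a function $h$ supported on these types, with $\max|h|=1$, that is orthogonal to all the functions

$$f_k,\qquad f_k\cdot Uf_l,\qquad f_k\cdot g_l .$$

It satisfies $\int w|h|\,d\mu\le\sigma\le1$. Also $\int h\,d\mu=0$, because $1\in V$. Define

$$D\varphi=\sum_kg_k\langle f_kh,\varphi\rangle,\qquad R_\varepsilon=I-\varepsilon D,\qquad U_\varepsilon=(R_\varepsilon\otimes R_\varepsilon)U,$$

where the tensor product acts on the two arguments of $U$. We have $\|D\varphi\|_\infty\le\sigma\|\varphi\|_\infty$, which gives the bounds on $U_0'$ and $U_0''$. Since $D1=0$, we also have $(R_\varepsilon\otimes R_\varepsilon)(1-U)=1-U_\varepsilon$.

For $f\in V$, $y\in\{0,1\}$ and every function $\psi$,

$$DU^yf=0,\qquad\langle(1+\varepsilon h)f,R_\varepsilon\psi\rangle=\langle f,\psi\rangle.\tag{2}$$

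The first identity follows from the choice of $h$. The second follows from $\langle f,D\psi\rangle=\langle fh,\psi\rangle$ and $\langle hf,D\psi\rangle=0$.

Now fix a good $\Gamma$ and marks $y$, and give each vertex $i$ its own complex parameter $\varepsilon_i$. In the formula for $q$, insert the factor $1+\varepsilon_ih(\xi_i)$ at vertex $i$, and use $(R_{\varepsilon_i}\otimes R_{\varepsilon_j})U^{y_e}$ on the edge $e=ij$. The result is a polynomial. Its first two derivatives along the diagonal are $\sum_i\partial_iq$ and $\sum_{i,j}\partial_i\partial_jq$. Write $q(\varepsilon_i,\varepsilon_j)$ when all other parameters vanish, and $q$ for the value at zero.

**Arbitrary vertices.** Let $|\varepsilon_i|,|\varepsilon_j|\le1/\sigma$. The two vertex factors have $L^1$ norm at most 2. At most $2v$ edges meet $i$ or $j$. Their factors have modulus at most 4, and were at least $\gamma$ before the perturbation. Thus $|q(\varepsilon_i,\varepsilon_j)|\le K^vq$. Cauchy's estimates give, for all $i,j$ including $i=j$,

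$$|\partial_iq|\le K^v\sigma q,\qquad|\partial_i\partial_jq|\le K^v\sigma^2q.\tag{3}$$

**Tree-like vertices.** Let $i$ be tree-like, let $j\ne i$, and let $|\varepsilon_i|,|\varepsilon_j|\le1$. We show that

$$|q(\varepsilon_i,\varepsilon_j)-q(0,\varepsilon_j)|\le K^vn^{-20}q.\tag{4}$$

The difference vanishes if $i$ is isolated. Otherwise, number the branches at $i$ as $1,\dots,k$, so that $j$ lies in branch 1 if it is within distance $t$ of $i$. Let $J$ consist of $i$ and the vertices at depth less than $t$ in branches $2,\dots,k$. Let $Z$ consist of the vertices at depth $t$ in those branches.

Integrating the factors that involve $J$ over the types in $J$ gives

$$\tau(\varepsilon_i)=\Big\langle(1+\varepsilon_ih)\prod_{r=2}^kR_{\varepsilon_i}\psi_r,\ R_{\varepsilon_i}\psi_1\Big\rangle .$$

Here $\psi_1$ comes from the first edge at $i$. It does not depend on $\varepsilon_i$, and $\|\psi_1\|_\infty\le2$. For $r\ge2$ we have $\psi_r=U^{y_r}\varphi_r$, where $y_r$ marks the $r$th edge at $i$ and $\varphi_r$ is a tree function of depth $t-1$. The product $\varphi=\prod_{r\ge2}\psi_r$ is a tree function of depth $t$. Put

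$$\rho=\operatorname{dist}(\varphi,V)+\sum_{r\ge2}\operatorname{dist}(\varphi_r,V).$$

This depends only on the types in $Z$, and $\mathbb E\rho\le vn^{-20}$ by Proposition 1.

The first identity in (2) gives $\|R_{\varepsilon_i}\psi_r-\psi_r\|_\infty\le\operatorname{dist}(\varphi_r,V)$. Hence replacing the product in $\tau$ by $\varphi$ changes $\tau$ by at most $8\cdot2^k\rho$. The second identity, applied to a closest point of $V$ to $\varphi$, gives

$$\big|\langle(1+\varepsilon_ih)\varphi,R_{\varepsilon_i}\psi_1\rangle-\langle\varphi,\psi_1\rangle\big|\le10\rho.$$

Therefore $|\tau(\varepsilon_i)-\tau(0)|\le K^v\rho$.

Among the remaining factors, bound the vertex factor at $j$ and each edge factor meeting $Z\cup\{j\}$ by 2 in modulus. What is left is an unperturbed product that is independent of $\rho$. It omits at most $2v$ edges of $\Gamma$, so its expectation is at most $\gamma^{-2v}q$. This proves (4).

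**Summation.** By (4) and Cauchy's estimates, each first or second derivative that involves a tree-like vertex has modulus at most $K^vn^{-20}q$. Use (3) for the other derivatives. Since $\sigma\ge n^{-3}$,

$$\frac{|q'|}{q}\le K^v(n^{-19}+\sigma\log n)\le L\sigma,\qquad\frac{|q''|}{q}\le K^v(n^{-18}+\sigma^2\log^2n)\le L\sigma^2.$$

The lemma follows from $\ell'=q'/q$ and $\ell''=q''/q-(q'/q)^2$. $\square$

**Lemma 3 [Reduction of the number of types].** *Let $(\mu_*,U_*)$ have at most $n^3$ types, with $2\gamma\le U_*\le1/2$, and put $q_*=q_{\mu_*,U_*}$. Let $\Lambda$ be any probability measure on pairs $(\Gamma,y)$ with $\Gamma$ good. Then some $\theta\in\Theta_n$ satisfies $|\log(q_\theta/q_*)|=o(1)$ with $\Lambda$-probability $1-o(1)$.*

*Proof.* Put $\nu=1/\log n$ and $\lambda=11\gamma^{-1}\log n$. Put $\Psi(u)=\sqrt{1+u^2}-1$ and $Z(\mu)=\sum_x\mu(x)^\nu$. Minimize the continuous function

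$$F(\mu,U)=L\int\Psi\Big(\log\frac{q_{\mu,U}}{q_*}\Big)d\Lambda+\log Z(\mu)+\log\sum_{x,x'}\cosh\big(\lambda(U-U_*)(x,x')\big)$$

over the compact set of probability vectors $\mu$ and symmetric kernels with $\|U-U_*\|_\infty\le\gamma$. All three terms are nonnegative, and $F(\mu_*,U_*)\le9\log n$. A minimizer therefore satisfies

$$\int\Psi\Big(\log\frac{q_{\mu,U}}{q_*}\Big)d\Lambda\le\frac{9\log n}{L}=o(1),\qquad\|U-U_*\|_\infty<\gamma.\tag{5}$$

Order the types $x_1,x_2,\dots$ by decreasing mass. Since $\sum_{N\le n^3}1/N\le4\log n$, some $N$ satisfies

$$\mu(x_N)^\nu\ge\frac{Z(\mu)}{4N\log n}.\tag{6}$$

We claim that $N\le L^{611}$. This is clear if $N<16M^3$. Otherwise apply Lemma 2 on the support of $\mu$, with $S=\{x_1,\dots,x_N\}$, and leave the other entries of $U$ unchanged. By (5), the resulting path is feasible for small $\varepsilon$ of either sign. So the second derivative of $F$ along it is nonnegative at zero.

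Since $|\Psi'|,|\Psi''|\le1$, the first term of $F$ contributes at most $3L^3\sigma^2$ to this derivative. The third contributes at most $4\lambda^2\sigma^2+2\lambda\sigma^2\le L^3\sigma^2$. By (6) and $\max|h|=1$, the second contributes at most

$$-\nu(1-\nu)\frac{\sum_x\mu(x)^\nu h(x)^2}{Z(\mu)}\le-\frac1{LN}.$$

Thus $1/(LN)\le4L^3(16M^3/N)^2$. This gives $N\le1024L^4M^6\le L^{611}$, as claimed.

By (6), $Z(\mu)\le4L^{611}\log n$. Each type of mass at least $n^{-6}$ contributes at least $e^{-6}$ to $Z(\mu)$, so there are at most $L^{612}$ such types. The other types have total mass at most $n^{-3}$. Discard them, renormalize and round to obtain $\theta\in\Theta_n$. This changes $\mu$ by at most $3n^{-3}$ in $\ell^1$, and each retained entry of $U$ by at most $n^{-4}$.

For good $\Gamma$, changing the type distribution at one vertex multiplies $q$ by $1+O(\gamma^{-v}n^{-3})$. Rounding the kernel on one of the at most $nv$ edges multiplies it by $1+O(n^{-4})$. Hence $q_\theta=(1+o(1))q_{\mu,U}$ pointwise. Now apply Markov's inequality to (5). $\square$

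### Proof of Theorem 1(a)

We first reduce to $n^3$ types. Let $q=q_{\mu,U}$. Draw $\zeta_1,\dots,\zeta_{n^3}$ independently from $\mu$. Let $\mu_*$ be uniform on $[n^3]$, and put $U_*(k,l)=U(\zeta_k,\zeta_l)$.

Fix a good $\Gamma$. Let $\tilde q(y)$ be the probability of the marks when the $n$ vertices receive distinct, uniformly chosen indices. Then $\sum_y|\tilde q-q_*|\le1/n$, and $\mathbb E_\zeta\tilde q=q$.

Suppose two such assignments share $j$ indices. Replacing the shared points in one of them by fresh copies changes its likelihood by a factor of at most $\gamma^{-vj}\le L^j$. For two independent assignments, $\mathbb E\binom jk\le\binom nkn^{-2k}$. Consequently

$$\mathbb E_\zeta\tilde q^{\,2}\le q^2\,\mathbb E(1+L)^j\le q^2e^{L/n}.$$

It follows that $\mathbb E_\zeta\sum_y|\tilde q-q|\le\sqrt{2L/n}$. Averaging over $\Gamma$ and using Lemma 1, we find a sample $\zeta$ for which $q$ and $q_*$ define laws of $(\Gamma,y)$ at distance $o(1)$.

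Apply Lemma 3 with $\Lambda$ equal to the law defined by $q_*$, conditioned on $\Gamma$ being good. Then $q_\theta\ge(1-o(1))q_*$ on a set of probability $1-o(1)$ under the law defined by $q_*$. Hence these two laws also have total variation distance $o(1)$. $\square$

### Proof of Theorem 1(b)

Let $\mu_*$ be uniform on $[n]$. Put $U_*(x,x')=np_{xx'}/(2b)$ off the diagonal and $U_*(x,x)=1/2$. The law $\mathbb G_P$ arises when the types form a uniform permutation. Write $q_P$ for its mark probabilities. We first show that, for good $\Gamma$ and every set $E$ of mark vectors,

$$q_P(E)\le n^{-1}+e^{2L}q_*(E)^{1/L}.\tag{7}$$

By greedy colouring, partition the vertices of $\Gamma$ into $r\le v$ nonempty independent sets $I_1,\dots,I_r$. Let $\mu_k$ be uniform on the types received by $I_k$. Call $x\mapsto\prod_lU_*^{y_l}(x,x_l)$ a *star function* if it has at most $v$ factors. There are at most $(2n+1)^v$ star functions, and their values lie in $[\gamma^v,1]$. By Hoeffding's inequality for sampling without replacement, with probability at least $1-1/n$,

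$$\Big|\int\varphi\,d(\mu_k-\mu_*)\Big|^2\le\frac{3v\log n}{|I_k|}\tag{8}$$

for every $k$ and every star function $\varphi$. Condition on type sets that satisfy (8). The arrangements within the classes are then independent uniform bijections.

**From bijections to independent types.** Brègman's (1973) theorem states that a square 0–1 matrix with positive row sums $d_i$ has permanent at most $\prod_i(d_i!)^{1/d_i}$. Let $A$ be an $m\times m$ matrix with entries in $[\gamma^v,1]$ and row sums $s_i$. Each row is dominated by a convex combination of 0–1 rows with $d_i=\lceil s_i\rceil$ ones. By multilinearity, the same bound holds for $A$. Stirling's bounds give $(d_i!)^{1/d_i}\le(s_i/e)(e^2m)^{1/s_i}$ and $m!\ge(m/e)^m$. Hence

$$\frac{\operatorname{per}A}{m!}\le(e^2m)^{\gamma^{-v}}\prod_i\frac{s_i}{m}.$$

Given the types outside $I_k$, the part of the likelihood that involves $I_k$ is a product of star functions, one for each vertex. We may therefore replace the bijection on $I_k$ by independent draws from $\mu_k$, at the cost of the factor $(e^2n)^{\gamma^{-v}}$. Doing so for all classes costs at most $e^L$.

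**From $\mu_k$ to $\mu_*$.** Let $Q_k$ be the law of the marks when the first $k$ classes have independent types from $\mu_*$, and each later class $I_l$ has independent types from $\mu_l$. Given the types outside $I_k$, the mark vectors at the vertices of $I_k$ are independent. By (8), the likelihood ratio of $Q_{k-1}$ to $Q_k$ has second moment at most

$$\Big(1+\frac{3v\gamma^{-2v}\log n}{|I_k|}\Big)^{|I_k|}\le e^L.$$

Thus $Q_{k-1}(E)\le(e^LQ_k(E))^{1/2}$. Iterating, with $Q_r=q_*$ and $2^r\le L$, gives $Q_0(E)\le e^Lq_*(E)^{1/L}$. This proves (7).

**Conclusion.** The set $E=\{q_P>e^{3L^2}q_*\}$ has $q_*(E)\le e^{-3L^2}$. By (7), $q_P(E)=o(1)$. Apply Lemma 3 with $\Lambda$ equal to the law defined by $q_P$, conditioned on $\Gamma$ being good. Outside a set of probability $o(1)$ under the law defined by $q_P$, we obtain

$$q_P\le e^{3L^2}q_*\le2e^{3L^2}q_\theta\le e^{\kappa_n}q_\theta.$$

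Summing over any event proves (b). $\square$

### Proof of Theorem 2

We hide many signs in the kernel and recover all of them from tree counts.

**Scales.** Put $H^*=3c\log n/\log^*n$, where $c$ is chosen below. Starting from $m_0=\lceil e^{100}\rceil$, define

$$H_s=\log m_s,\qquad k_s=\lceil e^{\sqrt{H_s}}\rceil,\qquad m_{s+1}=\binom{m_s}{k_s}.$$

Let $T$ be the first index with $H_T\ge H^*$. Since $H_{s+1}\ge2H_s$ and $H_{s+2}\ge e^{H_s}$, we have $T\le K\log^*n$. Now lower $k_{T-1}$ to the least $k\ge2$ with $\log\binom{m_{T-1}}k\ge H^*$, and redefine $m_T$ and $H_T$ accordingly. Then

$$H^*\le H_T\le2H^*,\qquad H_{s+1}\ge k_sH_s\big(1-2H_s^{-1/2}\big)\quad(s<T).\tag{9}$$

**Kernels.** A type consists of independent uniform signs $x_i^{(s)}$, for $s<T$ and $i\le m_s$. Identify the $k_s$-subsets $A$ of $[m_s]$ with the elements of $[m_{s+1}]$. Put

$$\chi_A^{(s)}(x)=\prod_{i\in A}x_i^{(s)},\qquad d(x)=\sum_{i\le m_0}2^{-i}x_i^{(0)},\qquad\eta=\frac{b-a}2.$$

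For $\epsilon\in\{\pm1\}^{m_T}$, define

$$\begin{aligned}W_\epsilon(x,z)={}&\frac{a+b}2+\frac\eta8\big(d(x)+d(z)\big)+\sum_{s=0}^{T-2}\frac{\eta\,2^{-s-3}}{m_{s+1}}\sum_A\Big(x_A^{(s+1)}\chi_A^{(s)}(z)+z_A^{(s+1)}\chi_A^{(s)}(x)\Big)\\&+\frac\eta{4m_T}\sum_A\epsilon_A\,\chi_A^{(T-1)}(x)\chi_A^{(T-1)}(z).\end{aligned}$$

Its values lie in $[a,b]$. The functions $1$, $x_i^{(s)}$ and $\chi_A^{(s)}$ are orthonormal, so for $s\le T-2$,

$$W_\epsilon1=\frac{a+b}2+\frac\eta8d,\qquad x_A^{(s+1)}=\frac{2^{s+3}m_{s+1}}\eta W_\epsilon\chi_A^{(s)},\qquad\epsilon_A=\frac{4m_T}\eta\big\langle\chi_A^{(T-1)},W_\epsilon\chi_A^{(T-1)}\big\rangle.\tag{10}$$

**Expansion in trees.** For a rooted tree $S$, let $f_S(x)$ be the expectation of $\prod_{ij\in S}W_\epsilon(\xi_i,\xi_j)$ given that the root has type $x$. Multiplying such functions identifies the roots. Applying $W_\epsilon$ attaches a new root by an edge. Let $e(S)$ be the number of edges. With $\beta=4(1+b)^2$, define

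$$\operatorname{cost}(S)=\beta^{e(S)}\prod_{i\in S}\deg(i)!.$$

The cost of a linear combination is the sum of the costs, weighted by the absolute coefficients.

Since $d(x)$ determines $x^{(0)}$, each $x_i^{(0)}$ is a fixed polynomial in $W_\epsilon1$. By (10), for $s\ge1$ each $x_i^{(s)}$ is a linear combination of functions $f_S$ with root degree 1. Its coefficients do not depend on $\epsilon$.

Passing from level $s\ge1$ to level $s+1$ raises the cost bound to the power $k_s$ and multiplies it by $\beta(k_s+1)!\,2^{s+3}m_{s+1}/\eta$. This factor is at most $e^{KH_{s+1}}$. Therefore the logarithm of the cost and the number of edges in each tree are both at most $\ell_s$, where

$$\ell_1=K,\qquad\ell_{s+1}=k_s\ell_s+KH_{s+1}.$$

By (9) and $\sum_sH_s^{-1/2}\le K$, we get $\ell_T\le KTH_T\le Kc\log n$.

The last identity in (10) expresses each $\epsilon_A$ as a fixed linear combination of tree densities $\int f_S\,d\mu$. Its log-cost and its edge numbers are at most $2\ell_T+K$. Choose $c$ so small that this is at most $\frac18\log n$.

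**Estimation.** Let $S$ have $w=O(\log n)$ vertices, and let $N_S$ count its injective homomorphisms into $G$. Then $n^{w-1}N_S/(n)_w$ is unbiased for $\int f_S\,d\mu$, where $(n)_w$ is the falling factorial.

Vertex-disjoint embeddings are independent. For two overlapping embeddings, the common vertices and edges form a forest with $j\ge1$ components. There are at most $2\cdot4^{w-1}$ choices of this forest in the first copy of $S$. It has at most $w^j\prod_i\deg(i)!$ embeddings into the second copy. Indeed, an embedding is determined by the image of one vertex per component together with an ordering of the neighbours at each vertex of $S$.

Each such overlap pattern contributes at most $n^{2-j}(1+b)^{2w-2}$ to $\mathbb EN_S^2$. Summing over $j$ gives

$$\operatorname{Var}N_S\le4wn\operatorname{cost}(S).$$

Thus each $\epsilon_A$ has an unbiased estimator that is a graph functional and has standard deviation at most $Kn^{1/8}\sqrt{\log n/n}$. Since $m_T=n^{o(1)}$, Chebyshev's inequality shows that the signs of these estimators recover all of $\epsilon$ with probability at least $1-n^{-1/2}$.

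**Counting.** The events $E_\epsilon$ that the recovered vector equals $\epsilon$ are disjoint. Any one law gives probability at least $n^{-1/2}$ to at most $\sqrt n$ of them. So for any family of fewer than $2^{m_T}/\sqrt n$ laws, some $E_\epsilon$ has probability below $n^{-1/2}$ under every member. As $m_T\ge n^{3c/\log^*n}$, this proves the assertion for finite families.

Finally, take any block model with $B\le n^{c/\log^*n}$ blocks. Rounding its weights and edge probabilities to multiples of $n^{-3}$ changes its law by at most $2/n$. The rounded models number at most $\exp(KB^2\log n)<2^{m_T}/\sqrt n$. The previous paragraph applies to them. $\square$

### Proof of Theorem 3

The event $\{\pi\le u\}$ is invariant under relabelling. By either part of Theorem 1, its null probability is at most $\delta_n+e^{\kappa_n}\mathbb G_{\theta_0}(\pi\le u)$ for some $\theta_0\in\Theta_n$.

Let $\pi_\theta$ be the $p$-value computed with a fixed $\theta$, so that $\mathbb G_\theta(\pi_\theta\le u)\le u$. Since $\mathbb G_{\theta_0}(G)\le\mathbb G_{\hat\theta}(G)$ for every $G$,

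$$\mathbb G_{\theta_0}(\pi\le u)\le\sum_{\theta\in\Theta_n}\mathbb G_\theta(\hat\theta=\theta,\ \pi_\theta\le u)\le e^{\kappa_n}u.\qquad\square$$

### Proof of Corollary 1

Fix $\theta\in\Theta_n$ and use the two-stage construction. The maximum degree of $\Gamma$ exceeds $5\kappa_n$ with probability at most $ne^{-5\kappa_n}$. Otherwise, given $\Gamma$, the value $X(G)$ is a function of independent types and independent uniform edge variables. Its squared bounded differences sum to at most $28n\kappa_n^2$.

The function $\Gamma\mapsto\mathbb E_\theta(X\mid\Gamma)$ is Lipschitz. Its edge-exposure martingale has increments at most 1 and total conditional variance at most $bn$. The inequalities of McDiarmid and Freedman, applied to these two stages, give

$$\mathbb G_\theta\big(|X-\mathbb E_\theta X|>\kappa_n^2\sqrt n\big)\le ne^{-5\kappa_n}+4e^{-\kappa_n^2/56}\le e^{-3\kappa_n}.$$

Apply Theorem 3 with $X_\theta=|X-\mathbb E_\theta X|$ and $u=e^{-3\kappa_n}$. $\square$

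### Proof of Theorem 4

By Markov's inequality, $\pi(G)\le\mathbb G_{\hat\theta}(G)/\mathbb A(G)$. So acceptance implies that $G$ lies in

$$E_\theta=\{\mathbb A<\alpha^{-1}e^{2\kappa_n}\mathbb G_\theta\}$$

for some $\theta\in\Theta_n$. Splitting $E_\theta$ according to the outcome of the assumed test gives $\mathbb A(E_\theta)\le(1+\alpha^{-1}e^{2\kappa_n})e^{-4\kappa_n}$. The sum over $\Theta_n$ tends to zero. $\square$
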